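# A short proof of the central limit theorem for the equi-energy sampler

Claude

*Autonomous unpublished manuscript*

**Abstract.** The equi-energy sampler imitates an ideal Markov kernel by drawing proposals from the past of an auxiliary chain. The main theorem of Atchadé [*Ann. Appl. Probab.* **20** (2010) 841–868] is a central limit theorem for this sampler, in which the variance is that of the ideal kernel plus a nonnegative term. We give a short proof, based on a level-set formula for the acceptance probability and on the Poisson equations of two fixed kernels. No continuity or compactness is needed, all bounded measurable functions are covered, and the second moments converge too. The extra term has coefficient 2, as found by Fort, Moulines, Priouret and Vandekerkhove. A two-point example shows that the coefficient 4 in the original statement is false.

## 1. Introduction

The equi-energy (EE) sampler of Kou, Zhou and Wong [9] runs an auxiliary chain at a high temperature and uses its past states as proposals for the chain of interest. As the empirical measure of the auxiliary chain converges, the transition kernel of the second chain approaches an ideal kernel $K$. The empirical measure fluctuates at the Monte Carlo rate, however, so the sampler need not be as efficient as $K$. Theorem 3.3 of Atchadé [1] quantifies the loss by a central limit theorem for the two-level sampler with uniformly ergodic kernels.

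This paper gives a short proof of that theorem under weaker hypotheses. One correction to the statement is unavoidable. The variance printed in [1] is $\sigma_\star^2(f)+4(1-\theta)^2\Gamma(\bar g,\bar g)$, and **the 4 must be replaced by 2** (Proposition 3.1). The conclusion that the sampler has at least the asymptotic variance of $K$ is unaffected.

The difficulty is that the current state depends on the empirical measure that drives it. We write the acceptance probability as an integral of products $a_t(x)b_t(y)$. This turns the error in the kernel into ordinary empirical averages multiplied by fixed functions of the current state. One use of the Poisson equation for $K$ then gives the law of large numbers, and a second use controls the dependence. The only outside results needed are Azuma's inequality and the martingale central limit theorem.

The closest earlier work is by Fort, Moulines, Priouret and Vandekerkhove [7], who pointed out a gap in the proof in [1] and obtained the coefficient 2. They allow unbounded functions and geometric drift conditions, which we do not treat. They also impose Feller, equicontinuity and one-step minorization conditions that are absent from [1, Theorem 3.3]. Their proof studies the invariant distributions and Poisson solutions of all the random kernels. It uses a general law of large numbers for interacting chains, a conditional central limit theorem, a functional central limit theorem, and moment bounds for $V$-statistics of every order, supplied by [6].

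Bercu, Del Moral and Doucet [4] prove a multilevel theorem under abstract regularity conditions. They use perturbation estimates for resolvents, an expansion of the invariant distribution, and limit theorems for weighted random fields. Formula (6) below gives a bound of the type assumed in their condition (2.5). Caprio and Johansen [5] obtain a related theorem under differentiability assumptions on the kernels. In our proof, the invariant distributions and resolvents of the random kernels never appear, and neither do $V$-statistics or weak convergence in function spaces.

The individual tools are known. The level-set formula comes from slice sampling; see Rudolf and Ullrich [10, Section 3.4]. The first martingale decomposition and the harmonic weights of Section 4.4 occur in [1]. Multiplying a Poisson equation by a slowly varying weight is standard in stochastic approximation [3], and our second use of the equation is a pathwise counterpart of the second-order expansion in [7]. Our contribution is to combine these tools so that scalar estimates suffice.

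Section 2 defines the sampler. Section 3 states the limit theorems and the counterexample, and Section 4 contains the proofs.

## 2. The EE sampler

Let $(\mathcal X,\mathcal B)$ be a measurable space. Let $\pi_0$ and $\pi$ be probability measures on it such that
$$\pi(dx)=\frac{r(x)\,\pi_0(dx)}{\pi_0(r)}$$
for a positive measurable function $r$. Let $Q$ and $P$ be Markov kernels with $\pi_0Q=\pi_0$ and $\pi P=\pi$, and fix $\theta\in(0,1)$. For bounded measurable $h$ and a probability measure $\mu$, set
$$\alpha(x,y)=\min\Big(1,\frac{r(y)}{r(x)}\Big),\qquad T(y,x,h)=h(x)+\alpha(x,y)\big(h(y)-h(x)\big),$$
$$P_\mu h(x)=\theta Ph(x)+(1-\theta)\int\mu(dy)\,T(y,x,h). \tag{1}$$

**Algorithm 2.1.** Start from $(Y_1,X_1)$ with any distribution. At time $k\ge1$, given $\mathcal F_k=\sigma(Y_j,X_j:j\le k)$:

1. Form $\mu_k=k^{-1}\sum_{j=1}^k\delta_{Y_j}$.
2. Draw $Y_{k+1}\sim Q(Y_k,\cdot)$ and $X_{k+1}\sim P_{\mu_k}(X_k,\cdot)$ independently.

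The limiting kernel is $K=P_{\pi_0}$. It leaves $\pi$ invariant, because $\pi P=\pi$ and the measure
$$\pi(dx)\pi_0(dy)\alpha(x,y)\ \propto\ \min\big(r(x),r(y)\big)\,\pi_0(dx)\pi_0(dy)$$
is symmetric.

In [1], the objects $Y,X,\pi_0,\pi,Q,P,\theta$ are called $X^{(0)},X^{(1)},\pi^{(0)},\pi^{(1)},P^{(0)},P^{(1)},\theta_1$. There $r=\exp\{-(1/t_1-1/t_0)E\}$ for an energy function $E$ and temperatures $t_0,t_1$. Since the law of $(Y_1,X_1)$ is arbitrary, any convention for a step from time 0 to time 1 is covered.

## 3. Limit theorems for the EE sampler

### 3.1. Notation and assumptions

All functions are measurable. We write $|h|_\infty$ for the supremum norm, $\|\cdot\|_p$ for the $L^p(\mathbb P)$ norm and $\Rightarrow$ for convergence in distribution.

**Assumption (A1).** There are $n_0\ge1$, $\varepsilon>0$ and probability measures $\phi_0,\phi_1$ such that $Q^{n_0}(x,\cdot)\ge\varepsilon\phi_0$ and $P^{n_0}(x,\cdot)\ge\varepsilon\phi_1$ for all $x$.

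**Assumption (A2).** $0<\inf r\le\sup r<\infty$.

**Remark 3.1.** Theorem 3.3 of [1] assumes (A1), that $\mathcal X\subset\mathbb R^d$ is compact, that $E$ and $f$ are Lipschitz, and that the Poisson equation for $K$ preserves Lipschitz continuity. These hypotheses imply (A2) and the boundedness of $f$, so Theorem 3.2 below covers every case of that theorem.

Under (A1) we have $K^{n_0}(x,\cdot)\ge\theta^{n_0}\varepsilon\phi_1$. Hence $K^{n_0}$ contracts $\operatorname{osc}h=\sup h-\inf h$ by the factor $1-\theta^{n_0}\varepsilon$. Also $|K^jh-\pi(h)|_\infty\le\operatorname{osc}(K^jh)$ by invariance. The same reasoning applies to $Q$. Therefore
$$\Lambda h=\sum_{j\ge0}\big(K^jh-\pi(h)\big),\qquad \Lambda_0h=\sum_{j\ge0}\big(Q^jh-\pi_0(h)\big)$$
define bounded operators for the supremum norm, and
$$\Lambda h-K\Lambda h=h-\pi(h),\qquad \Lambda_0h-Q\Lambda_0h=h-\pi_0(h). \tag{2}$$

### 3.2. Law of large numbers

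**Theorem 3.1.** *Assume (A1) and (A2). There is a constant $C$ such that, for all bounded $h$ and all $n\ge1$,*
$$\Big\|\sum_{k=1}^n\big(h(X_k)-\pi(h)\big)\Big\|_4\le C|h|_\infty\sqrt n. \tag{3}$$
*In particular, $n^{-1}\sum_{k=1}^nh(X_k)\to\pi(h)$ almost surely.*

The proof is in Section 4.3.

### 3.3. Central limit theorem

Let $f$ be bounded with $\pi(f)=0$, and put $S_n=\sum_{k=1}^nf(X_k)$. Define
$$U=\Lambda f,\qquad \bar g(y)=\int\pi(dx)\,T(y,x,U)-\iint\pi_0(dz)\,\pi(dx)\,T(z,x,U),\qquad W=\Lambda_0\bar g.$$
As in [1], let
$$\sigma_\star^2(f)=\pi(f^2)+2\sum_{j\ge1}\pi(fK^jf),\qquad \Gamma(\bar g,\bar g)=\pi_0\big(W^2-(QW)^2\big).$$
These are the asymptotic variances of $f$ under $K$ and of $\bar g$ under $Q$.

**Theorem 3.2.** *Assume (A1) and (A2), and let $f$ be bounded with $\pi(f)=0$. Then*
$$n^{-1/2}S_n\Rightarrow\mathcal N(0,\sigma^2)\qquad\text{and}\qquad n^{-1}\mathbb E(S_n^2)\to\sigma^2,$$
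*where*
$$\sigma^2=\sigma_\star^2(f)+2(1-\theta)^2\,\Gamma(\bar g,\bar g)\ \ge\ \sigma_\star^2(f). \tag{4}$$

The proof is in Section 4.4.

### 3.4. A two-point example

Take $\mathcal X=\{-1,1\}$ with counting measure and $E\equiv0$, so that $r\equiv1$ and $\pi_0=\pi$ is uniform. Let $Q(x,\cdot)=P(x,\cdot)=\pi$ and $f(x)=x$. Every function on $\mathcal X$ is Lipschitz, so all the hypotheses of [1, Theorem 3.3] hold. Here $K(x,\cdot)=\pi$ and $U=\bar g=W=f$, so $\sigma_\star^2(f)=\Gamma(\bar g,\bar g)=1$.

**Proposition 3.1.** *In this example, $n^{-1/2}S_n$ does not converge in distribution to $\mathcal N\big(0,1+4(1-\theta)^2\big)$.*

Section 4.5 gives a direct proof that does not use Theorem 3.2.

**Remark 3.2.** The argument in [1] uses the Skorohod representation to replace the normalized empirical fluctuations at all times $k$ by a single Gaussian field. That representation does not preserve the joint law across times. The replacement produces the factor $(\sum_{k\le n}k^{-1/2})^2\sim4n$, whereas the correct factor is $\sum_{k,l\le n}1/\max(k,l)\sim2n$. Proposition 3.1 of [1] already finds the coefficient 2 for the second moment when $P=Q$ and $\pi=\pi_0$.

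## 4. Proofs

Throughout, $C$ denotes a finite constant depending only on $n_0,\varepsilon,\theta$ and $r$. In the proof of Theorem 3.2 it may also depend on $f$. We put
$$\nu_k=\mu_k-\pi_0,\qquad \Delta_k=P_{\mu_k}-K,\qquad L_n=\sum_{k=1}^n\frac1k.$$
We use two standard facts.

**(M1)** If $M$ is a sum of $n$ martingale differences bounded by $c$, then $\mathbb P(|M|\ge s)\le2e^{-s^2/(2nc^2)}$ [2]. Integrating gives $\|M\|_4\le2c\sqrt n$.

**(M2)** For $1\le j\le n$, let $Z_{n,j}$ be $\mathcal F_{j+1}$-measurable with $\mathbb E(Z_{n,j}\mid\mathcal F_j)=0$. Suppose that $|Z_{n,j}|\le c_n$ for constants $c_n=o(\sqrt n)$, and that $n^{-1}\sum_j\mathbb E(Z_{n,j}^2\mid\mathcal F_j)$ converges in probability to a constant $s^2\ge0$. Then $n^{-1/2}\sum_jZ_{n,j}\Rightarrow\mathcal N(0,s^2)$. This is a special case of [8, Corollary 3.1].

### 4.1. A formula for the kernels $P_{\mu_k}$

Multiplying $r$ by a constant changes nothing, so assume $r\le1$. For $t\in[0,1]$, put
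$$b_t=\mathbf 1_{\{r>t\}},\qquad a_t=b_t/r.$$
These functions are jointly measurable in $(t,x)$, and uniformly bounded by (A2). We have
$$\alpha(x,y)=\frac{\min(r(x),r(y))}{r(x)}=\int_0^1a_t(x)\,b_t(y)\,dt. \tag{5}$$
Insert this in (1). Since $\nu_k$ has total mass zero, Fubini's theorem gives, for all bounded $h$ and all $x$,
$$\Delta_kh(x)=(1-\theta)\int_0^1\big[\nu_k(b_th)\,a_t(x)-\nu_k(b_t)\,a_t(x)h(x)\big]\,dt. \tag{6}$$
The functions integrated against $\nu_k$ in (6) do not depend on $x$. This is what will let us take $x=X_k$.

### 4.2. Poisson equation

For bounded $u$, the variables
$$D_k(u)=u(X_{k+1})-P_{\mu_k}u(X_k),\qquad D_k^0(u)=u(Y_{k+1})-Qu(Y_k)$$
are $\mathcal F_{k+1}$-measurable, centered given $\mathcal F_k$, and bounded by $2|u|_\infty$. Evaluating the first equation of (2) at $X_k$ gives
$$h(X_k)-\pi(h)=D_k(u)+\big[u(X_k)-u(X_{k+1})\big]+\Delta_ku(X_k),\qquad u=\Lambda h. \tag{7}$$
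Averaging the second over $Y_1,\dots,Y_k$ gives
$$\nu_k(h)=\frac1k\sum_{j=1}^kD_j^0(\Lambda_0h)+\frac{\Lambda_0h(Y_1)-\Lambda_0h(Y_{k+1})}{k}. \tag{8}$$

### 4.3. Proof of Theorem 3.1

For all bounded $h$,
$$\|\nu_k(h)\|_4\le C|h|_\infty k^{-1/2},\qquad \|\Delta_kh(X_k)\|_4\le C|h|_\infty k^{-1/2}. \tag{9}$$
The first bound follows from (8) and (M1). The second follows from the first, since (6) and Minkowski's inequality give
$$\|\Delta_kh(X_k)\|_4\le C\int_0^1\big(\|\nu_k(b_th)\|_4+|h|_\infty\|\nu_k(b_t)\|_4\big)\,dt.$$

Now sum (7) over $k\le n$. The middle terms telescope. The other two sums have $L^4$ norm at most $C|h|_\infty\sqrt n$, by (M1) and (9) respectively. This proves (3). Markov's inequality and the Borel–Cantelli lemma give the almost sure convergence. ∎

### 4.4. Proof of Theorem 3.2

The following lemma controls the dependence between $\mu_k$ and $X_k$.

**Lemma 4.1.** *For bounded $g$ and $h$, let $B_n(g,h)=\sum_{k=1}^n\nu_k(g)\big(h(X_k)-\pi(h)\big)$. Then*
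$$\|B_n(g,h)\|_1\le C|g|_\infty|h|_\infty L_n.$$

*Proof.* Assume $|g|_\infty,|h|_\infty\le1$, and write $\xi_k=\nu_k(g)$, $\xi_0=0$ and $u=\Lambda h$. Multiply (7) by $\xi_k$ and sum by parts:
$$B_n(g,h)=\sum_{k=1}^n\xi_kD_k(u)+\Big[\sum_{k=1}^n(\xi_k-\xi_{k-1})u(X_k)-\xi_nu(X_{n+1})\Big]+\sum_{k=1}^n\xi_k\,\Delta_ku(X_k).$$

Since $\xi_k$ is $\mathcal F_k$-measurable, the first sum is a martingale. By (9), its second moment is at most $C\sum_{k\le n}\mathbb E\xi_k^2\le CL_n$.

The bracket is at most $CL_n$ in absolute value, because $|\xi_k|\le2$ and $|\xi_k-\xi_{k-1}|=|g(Y_k)-\mu_{k-1}(g)|/k\le2/k$ for $k\ge2$.

In the last sum, the $k$th term has $L^1$ norm at most $C/k$, by (9) and the Cauchy–Schwarz inequality. ∎

*Proof of Theorem 3.2.* We first approximate $S_n$ by a sum of martingale differences. By (7),
$$S_n=\sum_{k=1}^nD_k(U)+U(X_1)-U(X_{n+1})+\sum_{k=1}^n\Delta_kU(X_k).$$
By (6),
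$$\sum_{k=1}^n\big[\Delta_kU(X_k)-\pi(\Delta_kU)\big]=(1-\theta)\int_0^1\big[B_n(b_tU,a_t)-B_n(b_t,a_tU)\big]\,dt,$$
and Lemma 4.1 bounds the $L^1$ norm of this quantity by $CL_n$. Next, $\pi(\Delta_kU)=(1-\theta)\nu_k(\bar g)$ by (1) and the definition of $\bar g$. Expand $\nu_k(\bar g)$ by (8) and exchange the two sums. The boundary terms of (8) add up to at most $CL_n$, so
$$\Big\|S_n-\sum_{j=1}^nZ_{n,j}\Big\|_1\le CL_n, \tag{10}$$
where
$$Z_{n,j}=D_j(U)+(1-\theta)\,w_{n,j}\,D_j^0(W),\qquad w_{n,j}=\sum_{k=j}^n\frac1k.$$

We now check the hypotheses of (M2). The $Z_{n,j}$ are martingale differences bounded by $CL_n=o(\sqrt n)$. Put
$$v=K(U^2)-(KU)^2,\qquad v_0=Q(W^2)-(QW)^2\ge0.$$
By invariance, $\pi_0(v_0)=\Gamma(\bar g,\bar g)$, which proves the inequality in (4). Since $KU=U-f$, we also have $\pi(v)=2\pi(fU)-\pi(f^2)=\sigma_\star^2(f)$. As $X_{j+1}$ and $Y_{j+1}$ are independent given $\mathcal F_j$,
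$$\mathbb E(Z_{n,j}^2\mid\mathcal F_j)=\big[P_{\mu_j}(U^2)-(P_{\mu_j}U)^2\big](X_j)+(1-\theta)^2w_{n,j}^2\,v_0(Y_j). \tag{11}$$

The first term of (11) differs from $v(X_j)$ by at most
$$|\Delta_j(U^2)(X_j)|+2|U|_\infty|\Delta_jU(X_j)|,$$
whose mean is at most $Cj^{-1/2}$ by (9). By Theorem 3.1, the average of the first term over $j\le n$ therefore tends to $\pi(v)$ in $L^1$.

For the second term, expand the square:
$$\sum_{j=1}^nw_{n,j}^2\,v_0(Y_j)=\sum_{k,l=1}^n\frac1{kl}\sum_{j=1}^{k\wedge l}v_0(Y_j)=\sum_{k,l=1}^n\frac{\pi_0(v_0)+\nu_{k\wedge l}(v_0)}{k\vee l}.$$
Exactly $2m-1$ pairs $(k,l)$ have $k\vee l=m$, so the constant part equals $(2n-L_n)\pi_0(v_0)$. By (9), the rest has $L^1$ norm at most
$$C\sum_{m=1}^n\frac1m\sum_{k=1}^mk^{-1/2}\le C\sqrt n.$$

Altogether,
$$\frac1n\sum_{j=1}^n\mathbb E(Z_{n,j}^2\mid\mathcal F_j)\longrightarrow\pi(v)+2(1-\theta)^2\pi_0(v_0)=\sigma^2\qquad\text{in }L^1.$$
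Now (M2) and (10) give $n^{-1/2}S_n\Rightarrow\mathcal N(0,\sigma^2)$. By (3), the variables $S_n^2/n$ are uniformly integrable, so $n^{-1}\mathbb E(S_n^2)\to\sigma^2$ as well. ∎

### 4.5. Proof of Proposition 3.1

In the example, $\mathbb E(Y_{k+1}\mid\mathcal F_k)=0$ and $\mathbb E(X_{k+1}\mid\mathcal F_k)=(1-\theta)k^{-1}\sum_{i\le k}Y_i$. The $Y_i$ are orthonormal. Thus, for $j\ge2$, the expectation $\mathbb E(X_jY_i)$ equals $(1-\theta)/(j-1)$ if $i<j$, and $0$ if $i\ge j$. (For $i=j$, use conditional independence.) For $2\le j<k$ it follows that
$$\mathbb E(X_jX_k)=\frac{1-\theta}{k-1}\sum_{i<k}\mathbb E(X_jY_i)=\frac{(1-\theta)^2}{k-1}.$$
Hence
$$\frac1n\,\mathbb E\big[(S_n-X_1)^2\big]=\frac{n-1}{n}+\frac{2(1-\theta)^2}{n}\sum_{k=2}^n\frac{k-2}{k-1}\longrightarrow1+2(1-\theta)^2.$$
Since $X_1/\sqrt n\to0$, Fatou's lemma shows that any limit in distribution of $n^{-1/2}S_n$ has second moment at most $1+2(1-\theta)^2$. This is strictly less than $1+4(1-\theta)^2$. ∎
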